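Claude

*Autonomous unpublished manuscript*

УДК 519.85
MSC 47J20, 49J40

# A SHORT PROOF OF THE DESCENT PROPERTY FOR THE EXTRAGRADIENT ALGORITHM

# КОРОТКЕ ДОВЕДЕННЯ ВЛАСТИВОСТІ СПУСКУ ДЛЯ ЕКСТРАГРАДІЄНТНОГО АЛГОРИТМУ

**Abstract.** We give a short proof of the known descent inequality for the extragradient algorithm with a monotone Lipschitz operator on a closed convex subset of a Hilbert space, for any positive step size. The proof places one squared norm between the two sides of the inequality. One estimate uses only the projection, and the other only the operator.

**Keywords:** extragradient algorithm, descent property, variational inequality, metric projection, Lyapunov function.

**Анотація.** Наведено коротке доведення відомої нерівності спуску для екстраградієнтного алгоритму з монотонним ліпшицевим оператором на замкненій опуклій підмножині гільбертового простору для довільного додатного кроку. Між двома частинами нерівності вставлено квадрат норми одного вектора. Одна оцінка використовує лише властивості проєкції, а друга — лише властивості оператора.

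**Ключові слова:** екстраградієнтний алгоритм, властивість спуску, варіаційна нерівність, метрична проєкція, функція Ляпунова.

## 1. Introduction

Convex programs, convex-concave saddle-point problems and many equilibrium models can be written as monotone variational inequalities. A standard way to solve them is the extragradient algorithm of Korpelevich [1]. Its classical analysis follows the distance to a solution and bounds the residual at the best iterate. To bound the residual at the last iterate, one looks for a measure of error that does not increase along the iterations.

Several such measures are known for monotone Lipschitz operators. Gorbunov, Loizou and Gidel [2] used the norm of the operator in unconstrained problems. Cai, Oikonomou and Zheng [3] handled constraints by means of the tangent residual, and Tran-Dinh [4] extended this analysis to 3-cyclically monotone operators in place of the normal cone. Kovalenko and Goncharenko [5] and Upadhyaya, Latafat and Giselsson [6] proved a descent inequality for an explicit Lyapunov function. Recently, Latafat, Tatarenko and Bemporad [7] proved descent of Fukushima's regularized gap function [8].

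The aim of this note is a simpler proof of the main theorem of [5], with the same hypotheses and the same constant. After the origin is moved to the current iterate, the theorem follows from two short estimates. They need no auxiliary merit function, and their only algebra is the expansion of $\|p+q\|^2$.

The inequality itself is known, and our contribution is its derivation. The same two estimates also give the descent of the tangent residual and of the regularized gap function.

## 2. Preliminaries and problem statement

Throughout, $H$ is a real Hilbert space, and we assume that:

- $C\subseteq H$ is nonempty, closed and convex;
- $A:C\to H$ is monotone and Lipschitz continuous with constant $L>0$, that is, for all $x,y\in C$,

$$\langle Ax-Ay,x-y\rangle\ge 0,\qquad \|Ax-Ay\|\le L\|x-y\|.$$

The variational inequality asks for $x\in C$ such that $\langle Ax,w-x\rangle\ge0$ for all $w\in C$. A solution is not assumed to exist until Theorem 3.

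The normal cone to $C$ at $z\in C$ is

$$N_C(z)=\{\xi\in H:\ \langle \xi,w-z\rangle\le0\ \ \forall w\in C\}.$$

The only external fact we use is the basic property of the metric projection $P_C$ [9]:

$$p-P_Cp\in N_C(P_Cp)\qquad\forall p\in H. \tag{1}$$

Given $x_0\in C$ and $\lambda>0$, the extragradient algorithm computes

$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=P_C(x_n-\lambda Ay_n).\end{cases} \tag{2}$$

The Lyapunov function of [5, 6] is

$$W_n=\|x_{n+1}-x_n\|^2+\|x_{n+1}-y_n\|^2+2\lambda\langle Ax_n-Ay_n,\,x_n-x_{n+1}\rangle,$$

and the descent property is the inequality

$$W_{n+1}\le W_n-(1-\lambda^2L^2)\|y_n-x_{n+1}\|^2. \tag{3}$$

This is Theorem 1 of [5]. It is also Theorem 2.2 of [6], which allows a proximal operator in place of $P_C$.

These two papers use essentially the same calculation. They add three projection inequalities, regroup the resulting six terms with the cosine identity, and split a cross term into three parts. They then apply Young's inequality and the parallelogram law to the vector $y_{n+1}+x_n-2x_{n+1}$. Along the way the term $\|x_n-y_{n+1}\|^2$, which couples the two iterations, is introduced and later cancelled.

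The closest recent work is [7]. It proves a descent inequality for the regularized gap function (Theorem 3.12 there) and then relates that function to $W_n$ (Proposition E.1). We have seen only the opening sections of [7] and excerpts of its Appendix E. Our comparison with it therefore concerns the route taken, and individual estimates below may also occur there.

We use the same three projection inequalities as [5, 6], but none of the manipulations just listed, and we do not pass through a gap function. Instead we place between the two sides of (3) the squared norm of

$$x_n-x_{n+1}+\lambda(Ax_{n+1}-Ay_n)\ \in\ \lambda Ax_{n+1}+N_C(x_{n+1}).$$

Residuals of this type are used in [3, 4, 10], and $W_n$ is shown to dominate the tangent residual in [6, Appendix C]. The role of a cycle of three normal vectors is made explicit in [4].

## 3. The descent property for monotone variational inequalities

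Fix $n\ge0$. Translating $C$, the argument of $A$ and all the iterates by the same vector preserves (2) and (3), so we may assume that $x_{n+1}=0$. Put $F=\lambda A$ and write

$$(x_n,\ y_n,\ x_{n+1},\ y_{n+1},\ x_{n+2})=(x,\ y,\ 0,\ u,\ v).$$

**The projection.** By (1) and (2), the vectors

$$a=x-F(y),\qquad b=-F(0)-u,\qquad c=-F(u)-v$$

are normal to $C$ at $0$, $u$ and $v$, respectively. Testing each at the next point of the cycle $0\to u\to v\to0$ gives

$$\langle a,u\rangle\le0,\qquad \langle b,v\rangle\le\langle b,u\rangle,\qquad \langle c,v\rangle\ge0.$$

By definition, $W_{n+1}=\|v\|^2+\|u-v\|^2+2\langle F(u)-F(0),v\rangle$. Substituting $F(u)-F(0)=(u-v)+(b-c)$, we get

$$W_{n+1}=\|u\|^2+2\langle b-c,v\rangle\ \le\ \|u\|^2+2\langle b-a,u\rangle\ \le\ \|u+b-a\|^2. \tag{4}$$

**The operator.** We have $u+b-a=-\big(x+F(0)-F(y)\big)$. Monotonicity gives $\langle F(0),x\rangle\le\langle F(x),x\rangle$, and the Lipschitz condition gives $\|F(0)-F(y)\|\le\lambda L\|y\|$. Expanding the square therefore yields

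$$\|x+F(0)-F(y)\|^2\ \le\ \|x\|^2+2\langle F(x)-F(y),x\rangle+\lambda^2L^2\|y\|^2\ =\ W_n-(1-\lambda^2L^2)\|y\|^2. \tag{5}$$

Together, (4) and (5) prove the following theorem.

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of $H$, and let $A:C\to H$ be monotone and $L$-Lipschitz. For every $\lambda>0$, $x_0\in C$ and $n\ge0$, the iterates of (2) satisfy*

$$\begin{aligned}
&\|x_{n+2}-x_{n+1}\|^2+\|x_{n+2}-y_{n+1}\|^2+2\lambda\langle Ax_{n+1}-Ay_{n+1},x_{n+1}-x_{n+2}\rangle\\
&\qquad\le\|x_{n+1}-x_n\|^2+\|x_{n+1}-y_n\|^2+2\lambda\langle Ax_n-Ay_n,x_n-x_{n+1}\rangle\\
&\qquad\quad-(1-\lambda^2L^2)\|y_n-x_{n+1}\|^2 .
\end{aligned}$$

The proof is complete at this point. The next three remarks record further consequences of (4) and (5).

**Remark 1.** Let $\lambda<1/L$. Then $(W_n)$ is nonincreasing, and (5) shows that $W_n\ge0$ without a separate estimate. If $W_n=0$, then (5) forces $y=0$ and hence $x=0$, so $x_n=y_n$. Conversely, $x_n=y_n$ implies $x_{n+1}=y_n$ and $W_n=0$.

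**Remark 2.** For $z\in C$, define the tangent residual [3] and the rescaled regularized gap function [8] by

$$R(z)=\inf_{\xi\in N_C(z)}\|Az+\xi\|,\qquad G(z)=\max_{w\in C}\big\{2\lambda\langle Az,z-w\rangle-\|z-w\|^2\big\}.$$

Estimate (4) holds for a step taken from any point of $C$, and for any normal vector $a$ at that point. Its right-hand side equals $\|F(0)+a\|^2$. The maximum defining $G(0)$ is attained at $w=u$, so $G(0)=\|u\|^2+2\langle b,u\rangle$. This number lies between the two sides of the first inequality in (4). Taking the infimum over $a$, and using (5), we obtain for all $n\ge0$

$$W_n\le G(x_n)\le\lambda^2R(x_n)^2,\qquad \lambda^2R(x_{n+1})^2\le W_n-(1-\lambda^2L^2)\|y_n-x_{n+1}\|^2. \tag{6}$$

Hence (3) also holds with $W_n$ replaced by $G(x_n)$ or by $\lambda^2R(x_n)^2$. For algorithm (2), this recovers the gap descent of [7] and, when $\lambda\le1/L$, the monotonicity of the tangent residual from [3].

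**Remark 3.** Each inequality in (6) involves only one iteration. Suppose that iteration $n$ uses an arbitrary step $\lambda_n>0$, in both projections and in the definition of $W_n$. Since $R$ does not depend on the step, (6) gives

$$\frac{W_{n+1}}{\lambda_{n+1}^2}\le R(x_{n+1})^2\le\frac{W_n}{\lambda_n^2}-\Big(\frac1{\lambda_n^2}-L^2\Big)\|y_n-x_{n+1}\|^2.$$

No relation between consecutive steps is required. See [10] for a residual-based analysis with non-monotone step sizes.

## 4. Last-iterate convergence for monotone operator equations

For completeness, we derive the other two theorems of [5]; see also [6, Corollary 2.3]. When $C=H$, algorithm (2) reads

$$y_n=x_n-\lambda Ax_n,\qquad x_{n+1}=x_n-\lambda Ay_n. \tag{7}$$

**Theorem 2.** *Let $A:H\to H$ be monotone and $L$-Lipschitz, and let $\lambda>0$. The iterates of (7) satisfy*

$$\|Ax_{n+1}\|^2\le\|Ax_n\|^2-(1-\lambda^2L^2)\|Ay_n-Ax_n\|^2,\qquad n\ge0.$$

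*Proof.* Here $\lambda(Ax_n-Ay_n)=x_{n+1}-y_n$, so $W_n$ is a perfect square:

$$W_n=\|(x_n-x_{n+1})+(x_{n+1}-y_n)\|^2=\lambda^2\|Ax_n\|^2.$$

Divide (3) by $\lambda^2$. □

Now let $\lambda<1/L$ and suppose that $Az=0$. By monotonicity,

$$\langle Ay_n,x_n-z\rangle\ge\langle Ay_n,x_n-y_n\rangle=\lambda\langle Ay_n,Ax_n\rangle.$$

This gives the classical estimate [1]

$$\begin{aligned}
\|x_{n+1}-z\|^2-\|x_n-z\|^2&\le\lambda^2\|Ay_n\|^2-2\lambda^2\langle Ay_n,Ax_n\rangle\\
&=\lambda^2\|Ay_n-Ax_n\|^2-\lambda^2\|Ax_n\|^2\\
&\le-\lambda^2(1-\lambda^2L^2)\|Ax_n\|^2.
\end{aligned}$$

Sum over $n=0,\dots,N$ and use $\|Ax_n\|\ge\|Ax_N\|$, which holds by Theorem 2. Taking the infimum over the zeros $z$ of $A$ proves the last result.

**Theorem 3.** *Let $A:H\to H$ be monotone and $L$-Lipschitz with $A^{-1}0\ne\emptyset$, and let $0<\lambda<1/L$. If $D$ is the distance from $x_0$ to $A^{-1}0$, then the iterates of (7) satisfy*

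$$\|Ax_N\|^2\le\frac{D^2}{\lambda^2(1-\lambda^2L^2)(N+1)},\qquad N\ge0.$$

## 5. Conclusions

For a monotone Lipschitz operator on a closed convex set, the descent property of the extragradient algorithm splits into two independent estimates. By (4), the squared residual at $x_{n+1}$ bounds $W_{n+1}$ from above, whatever the operator. By (5), the same squared residual is at most $W_n-(1-\lambda^2L^2)\|y_n-x_{n+1}\|^2$, whatever the feasible set.

The facts about $P_C$ and $A$ that we use are those of [5, 6]. Separating them removes the regrouping and cancellation from the earlier proofs and makes an auxiliary gap function unnecessary.
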